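\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GL}{\operatorname{GL}}

\title{\LARGE \bf
A Short Proof of the Characterization of\\
Anomaly Score Preserving Data Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Tsuboi, Sasahara, Takaki, and
Ishii on stealthy poisoning of state data. The detector scores the data by the
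smallest Mahalanobis residual among linear models whose input matrix is free and
whose state matrix lies in a closed prior set. Under a nondegeneracy condition
and a density condition on this set, a time-varying affine attack preserves the
score of all data exactly when it is one fixed linear isometry that leaves the
set invariant under conjugation. We keep the original hypotheses and conclusion.
The proof reads the score of short data as a distance to a set, so that one
elementary lemma replaces the separate arguments for invertibility, bias, time
invariance at the first step, and isometry. An example shows that the density
condition cannot be dropped.
\end{abstract}

\section{Introduction}
A controller computed from measured trajectories is only as reliable as the
measurements~\cite{willems,depersis}. An adversary who alters them before the
design stage can degrade or destabilize the resulting closed
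loop~\cite{russo21,digge}. Whether such an attack is noticed depends on the test
that the designer runs. Russo~\cite{russo23} examined this question for residual
and correlation tests in least-squares identification. In the related setting of
online attacks, Ueda and Blevins~\cite{ueda} constructed undetectable affine
manipulations of both commands and measurements.

Tsuboi, Sasahara, Takaki, and Ishii~\cite{tsuboi} determined all time-varying
affine manipulations of the state that leave a residual-based anomaly score
unchanged for every dataset, under the assumptions recalled below. The
substantial half of their theorem is necessity. Their proof of it, the only one
we know, takes two lemmas and five steps. It first shows that every attack
matrix is invertible, with a separate argument at time zero, and removes the
biases by induction. It then transports a translation symmetry of the score
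through the attack and obtains time invariance from an auxiliary trajectory and
a second induction. The last two steps treat the noise covariance and the prior
set.

Our aim is to reach the same conclusion more directly. For one transition with
zero input, or two transitions with equal inputs, the score is a squared distance
from a point to a set $\{Ah:A\in\cA\}$, up to a constant factor, where $\cA$ is
the prior set. We choose clean data for which this set is a single point. Score
preservation forces the attacked set to be a single point as well, and the
nondegeneracy of $\cA$ then gives $h=0$. In the first test $h$ is the initial
bias, and in the second it is the discrepancy between the first two attack maps.

This paper makes two contributions. First, we prove the theorem of~\cite{tsuboi}
at full strength with one lemma and three short steps, using no result from that
paper. Second, we show by an example that its density condition cannot be
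dropped. Several ingredients come from~\cite{tsuboi}, most notably the
trajectory in our last step, and Remark~\ref{rem:credit} lists them.

Section~\ref{sec:setting} recalls the score and the attack model, and
Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:conclusion} closes with a summary. The example is in the
Appendix.

\textit{Notation:} Fix integers $n,m\ge1$ and an $n\times n$ matrix
$\Sigma\succ0$. For a vector or matrix $M$ with $n$ rows, we write
$\|M\|:=\sqrt{\operatorname{tr}(M^\top\Sigma^{-1}M)}$. For $y,h\in\R^n$ and
$\cA\subseteq\R^{n\times n}$, we put
$\dist(y,\cA h):=\inf_{A\in\cA}\|y-Ah\|$. The standard basis of $\R^m$ is
$e_1,\ldots,e_m$. A pair $(A,G)$ is reachable if
$[\,G\ \ AG\ \cdots\ A^{n-1}G\,]$ has rank $n$. The set $\cC_p$ consists of the
$A\in\R^{n\times n}$ for which $(A,G)$ is reachable for some
$G\in\R^{n\times p}$.

\section{Anomaly Detection and Attack Model}\label{sec:setting}
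All definitions in this section follow~\cite{tsuboi}.

\subsection{Anomaly Detection}
The designer models the plant as $x_{t+1}=Ax_t+Bu_t+w_t$, with noise covariance
$\Sigma$ and with $(A,B)$ in a known set
$\cA\times\cB\subseteq\R^{n\times n}\times\R^{n\times m}$. A dataset of length
$T\ge1$ is an arbitrary list
\[
 D=(x_0,\ldots,x_T;\,u_0,\ldots,u_{T-1}),\qquad x_t\in\R^n,\ u_t\in\R^m.
\]

\begin{defn}[Anomaly Score]
The score of $D$ is
\[
 S(D):=\inf_{A_c\in\cA,\,B_c\in\cB}\ \sum_{t=0}^{T-1}
 \|x_{t+1}-A_cx_t-B_cu_t\|^2 .
\]
\end{defn}

We call $x_{t+1}-A_cx_t-B_cu_t$ the residual of the model $(A_c,B_c)$ at
time~$t$.

\subsection{Data Poisoning Attacks}
An attack leaves the inputs untouched and replaces the states by
\begin{equation}\label{eq:attack}
 \widetilde x_t=T_{x,t}x_t+b_{x,t},\qquad t=0,1,\ldots,
\end{equation}
where $T_{x,t}\in\R^{n\times n}$ may be singular and $b_{x,t}\in\R^n$. The
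resulting dataset $\widetilde D$ is called the image of $D$.

\begin{defn}[$S$-Invariant Stealthiness]
The attack is $S$-invariant stealthy if $S(\widetilde D)=S(D)$ for every dataset
$D$ of every finite length.
\end{defn}

\section{Characterization of Stealthy Attacks}\label{sec:main}
We work under Assumptions~1 and~2 of~\cite{tsuboi}, collected here.

\begin{assumption}\label{ass}
The set $\cA$ is closed, and the following hold.
\begin{enumerate}
 \item[(A1)] For each $h\in\R^n\setminus\{0\}$, there are $A_1,A_2\in\cA$ with
 $A_1h\ne A_2h$.
 \item[(A2)] $\cA\cap\cC_{m+1}$ is dense in $\cA$.
 \item[(A3)] $\cB=\R^{n\times m}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Tsuboi et al.~\cite{tsuboi}, Theorem 1]\label{thm}
Let Assumption~\ref{ass} hold. The attack \eqref{eq:attack} is $S$-invariant
stealthy if and only if some $T_x\in\GL(n)$ satisfies
\begin{gather}
 T_{x,t}=T_x,\quad b_{x,t}=0\quad\text{for all }t,\label{eq:c1}\\
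 T_x^\top\Sigma^{-1}T_x=\Sigma^{-1},\label{eq:c2}\\
 A\in\cA\iff T_xAT_x^{-1}\in\cA\quad\text{for all }A\in\R^{n\times n}.
 \label{eq:c3}
\end{gather}
\end{theorem}

The proof applies the next lemma twice.

\begin{lemma}[Distance Rigidity]\label{lem}
Assume (A1), and let $M\in\R^{n\times n}$ and $c,h\in\R^n$ satisfy
\begin{equation}\label{eq:rigid}
 \|z\|=\dist(Mz+c,\cA h)\quad\text{for all }z\in\R^n.
\end{equation}
Then $h=c=0$ and $M^\top\Sigma^{-1}M=\Sigma^{-1}$.
\end{lemma}

\begin{proof}
If $Mz=0$, the right side of \eqref{eq:rigid} has the same value at $z$ as at
$0$, so $z=0$. Hence $M$ is invertible. Given $A\in\cA$, we can therefore solve
$Mz+c=Ah$, and \eqref{eq:rigid} says that the solution is $z=0$. Thus $Ah=c$ for
every $A\in\cA$, and (A1) gives $h=c=0$. Now \eqref{eq:rigid} reads
$\|z\|=\|Mz\|$, which is the last claim.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm}:}
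(Sufficiency) By \eqref{eq:c3} and (A3), the map
$(A_c,B_c)\mapsto(T_xA_cT_x^{-1},T_xB_c)$ is a bijection of $\cA\times\cB$. By
\eqref{eq:c1}, the residuals of the new model on $\widetilde D$ are $T_x$ times
those of the old model on $D$. By \eqref{eq:c2} they have the same norms, so
$S(\widetilde D)=S(D)$.

(Necessity) Let the attack be $S$-invariant stealthy.

\textit{(i) The map at time one:}
For one transition with zero input,
\[
 S(x_0,x_1;\,0)=\dist(x_1,\cA x_0)^2 .
\]
Equating the scores of $(0,z;\,0)$ and its image gives
\[
 \|z\|=\dist(T_{x,1}z+b_{x,1},\,\cA b_{x,0})\quad\text{for all }z.
\]
By Lemma~\ref{lem}, $b_{x,1}=0$, and $T_x:=T_{x,1}$ satisfies \eqref{eq:c2}. In
particular, $T_x$ is invertible.

\textit{(ii) Time invariance:}
For two transitions with input $e_1$, the vector $\beta=B_ce_1$ is free by (A3).
Since $\min_\beta(\|p-\beta\|^2+\|q-\beta\|^2)=\frac12\|q-p\|^2$, we have
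\[
 S(x_0,x_1,x_2;\,e_1,e_1)=\tfrac12\dist\bigl(x_2-x_1,\,\cA(x_1-x_0)\bigr)^2 .
\]
Fix $v\in\R^n$ and put $y_t:=T_{x,t}v+b_{x,t}$. Equating the scores of
$(v,v,v+z;\,e_1,e_1)$ and its image gives
\[
 \|z\|=\dist\bigl(T_{x,2}z+y_2-y_1,\,\cA(y_1-y_0)\bigr)\quad\text{for all }z.
\]
By Lemma~\ref{lem}, $y_0=y_1$.

Suppose that $y_0=\cdots=y_t$ for some $t\ge1$. The constant dataset
$(v,\ldots,v;\,e_1,\ldots,e_1)$ has score zero (take $B_ce_1=v-A_cv$), and hence
so does its image $(y_0,\ldots,y_{t+1};\,e_1,\ldots,e_1)$. For every model, the
residuals of this image at times $t$ and $0$ differ by $y_{t+1}-y_1$. Some model
makes both as small as we wish, so $y_{t+1}=y_1$. By induction, $y_t=y_1=T_xv$
for all $t$. As $v$ was arbitrary, \eqref{eq:c1} holds.

\textit{(iii) The prior set:}
Take any $A\in\cC_{m+1}$, whether or not it lies in $\cA$, and choose
$G=[\,g_0\ \cdots\ g_m\,]$ with $(A,G)$ reachable. Let $D(A,G)$ have the state
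sequence
\[
 g_0,Ag_0,\ldots,A^ng_0,\ \ \ldots,\ \ g_m,Ag_m,\ldots,A^ng_m,
\]
with input $e_i$ on the jump from $A^ng_{i-1}$ to $g_i$ for $1\le i\le m$, and
zero input elsewhere. The $i$th column of $B_c$ enters only the residual of the
$i$th jump, and by (A3) it can be chosen to cancel that residual. The remaining
residuals are the columns of $(A-A_c)R$, where
$R:=[\,G\ \ AG\ \cdots\ A^{n-1}G\,]$. Thus
\[
 S(D(A,G))=\inf_{A_c\in\cA}\|(A-A_c)R\|^2 .
\]
Since $R$ has rank $n$, the map $M\mapsto\|MR\|$ is a norm. Since $\cA$ is
closed, $S(D(A,G))=0$ if and only if $A\in\cA$.

By \eqref{eq:c1}, the image of $D(A,G)$ is $D(T_xAT_x^{-1},T_xG)$, which again
comes from a reachable pair. The equivalence in \eqref{eq:c3} therefore holds
for all $A\in\cC_{m+1}$. Conjugation by $T_x$ is a homeomorphism that maps
$\cC_{m+1}$ onto itself. It thus maps $\cA\cap\cC_{m+1}$ onto itself, and hence
also the closure of this set, which is $\cA$ by (A2). This proves
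\eqref{eq:c3}.\hfill$\blacksquare$

\begin{remark}[Relation to the Original Proof]\label{rem:credit}
The sufficiency argument is that of~\cite{tsuboi}. That paper also uses a
constant input, detects a kernel through two datasets with the same image, and
compares residuals at two times (its Lemma~2). Minimizing out a free coefficient
such as $B_c$ is the classical device of Frisch and Waugh~\cite{frisch}. The new
element is Lemma~\ref{lem}, together with the two distance identities to which
it is applied. They remove the need for invertibility at every time, for the
induction on the biases, for the translation symmetry, and for the auxiliary
trajectory. Step~(iii) takes its trajectory and its density argument from
step~(v) of~\cite{tsuboi}. Evaluating the score of that trajectory for matrices
outside $\cA$ as well gives both directions of \eqref{eq:c3} at once, with no
explicit input matrix and no inverse attack.
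\end{remark}

\begin{remark}[A Single Data Length]
The use of very short datasets costs no generality. Suppose only that the score
is preserved at one length $T\ge2$. The zero-input dataset with states
$(0,\ldots,0,z)$ has score $\|z\|^2$, and if $T_{x,T}z=0$ it has the same image
as the zero dataset. Hence $T_{x,T}$ is invertible, and minimizing over $x_T$ is
the same as minimizing over $\widetilde x_T$. Either minimization deletes the
last residual, so the score is preserved at length $T-1$, and by repetition at
all shorter lengths. The dataset in step~(iii) has length $(m+1)(n+1)-1$.
Under Assumption~\ref{ass}, preservation at any one length $T$ at least this
large therefore implies \eqref{eq:c1} for $t\le T$, together with \eqref{eq:c2}
and \eqref{eq:c3}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have reproved the characterization of $S$-invariant stealthy affine attacks
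under its original assumptions. Datasets of lengths one and two show that the
first two attack maps are the same linear isometry, and constant data carry this
to all later times. One further family of datasets tests membership in the prior
set. The argument relies on the input matrix being unconstrained, and we have
not treated prior knowledge of that matrix.

\appendix
This appendix is not needed for Theorem~\ref{thm}. It shows that (A2) can be
neither dropped nor relaxed by one column, which explains why reachability has
to enter the proof. The example was suggested by the known inconsistency of
least squares for explosive eigenvalues of geometric multiplicity greater than
one, found by Nielsen and discussed in~\cite{phillips}.

\begin{prop}[Role of the Density Condition]
Let $n=m+3$, $\Sigma=I$, and $\cB=\R^{n\times m}$. There is a closed set $\cA$
satisfying (A1), with $\cA\cap\cC_{m+2}$ dense in $\cA$, for which some
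orthogonal $T_x$ gives an $S$-invariant stealthy attack
$\widetilde x_t=T_xx_t$ but violates \eqref{eq:c3}.
\end{prop}

\begin{proof}
Put $\cA':=\{A:\det(A-I)=0\}$, $A_0:=\diag(2,\ldots,2,0)$, and
$\cA:=\cA'\cup\{A_0\}$. This set is closed. For $h\ne0$, it contains both $I$
and the orthogonal projection onto $h^\perp$, so (A1) holds. Taking for $G$ the
matrix $I_{m+2}$ with a row of ones appended shows that $A_0\in\cC_{m+2}$. Every
element of $\cA'$ is similar to a block triangular matrix with first diagonal
block $1$. Perturbing the other diagonal block approximates it by elements of
$\cA'$ with distinct eigenvalues, and these lie in $\cC_1\subseteq\cC_{m+2}$.
This gives the stated density.

We claim that $\cA$ and $\cA'$ define the same score. Fix $D$ and $B_c$. Let
$X$, $Z$, and $U$ have columns $x_t$, $x_{t+1}$, and $u_t$ for $0\le t<T$. The
space $\ker(A_0-2I)$ has dimension $m+2$, so it contains a unit vector $w$
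satisfying the $m+1$ linear conditions $UX^\top w=0$ and $w^\top x_T=0$. Put
$\xi:=X^\top w$ and $\zeta:=Z^\top w$. The last condition gives
$\zeta^\top\zeta\le\xi^\top\xi$, and hence $\zeta^\top\xi\le\xi^\top\xi$ by the
Cauchy--Schwarz inequality. The matrix $A_0-ww^\top$ fixes $w$, so it lies in
$\cA'$. Using it in place of $A_0$ changes the residual matrix
$E:=Z-A_0X-B_cU$ to $E+w\xi^\top$, and
\begin{align*}
 \|E+w\xi^\top\|^2-\|E\|^2
 &=2w^\top E\xi+\xi^\top\xi\\
 &=2\zeta^\top\xi-3\xi^\top\xi\le0 .
\end{align*}
This proves the claim.

Since $\cA'$ is invariant under conjugation, the sufficiency argument of
Theorem~\ref{thm} shows that every orthogonal $T_x$ preserves the score. However,
the permutation matrix that swaps the first and last coordinates conjugates
$A_0$ to $\diag(0,2,\ldots,2)\notin\cA$.
\end{proof}

\end{document}
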